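\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SVT}{\operatorname{SVT}}
\newcommand{\sel}{\operatorname{sel}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\qed}{\hfill$\square$}

\title{Low-Rank Single-Index Bandits:\\A Short Regret Proof by Translating the Menu}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Kang and Lee showed that their algorithm T-ESTOR has square-root regret in low-rank matrix and tensor bandits with an unknown monotone link. We give a shorter proof for the same algorithm, tuning and assumptions. Greedy selection commutes with translating the whole menu. The score of the selected action is therefore the conditional expectation of the sum of the $K$ candidate scores, and Jensen's inequality bounds its second moment. This replaces the entire analysis of projection densities. We then bound the estimation error in expectation, directly from the Golden--Thompson inequality, so the proof needs no matrix concentration theorem and has no failure events. The same argument shows that a smaller threshold improves the factor $\sqrt{d+K}$ in the regret to $\sqrt d$ and removes the logarithm of the horizon.
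\end{abstract}

\section{Introduction}

In a single-index bandit, the learner chooses one of $K$ random candidates in each round. The mean reward of a candidate $X$ is $f(\inner X{\Theta_*})$, where both $f$ and $\Theta_*$ are unknown. For monotone $f$ it is enough to learn the direction of $\Theta_*$, which Stein's identity recovers from the score of the sampling law. \citet{liu2026} develop this approach for low-rank matrices and tensors. Their main upper bound, Theorem~3.3, gives regret $\widetilde O(\sqrt{dr_UT})$ for the greedy epoch algorithm T-ESTOR. Here $d$ is the larger side of a slice and $r_U$ is the total slice rank.

Greedy play changes the sampling law, so the analysis must control the score of the selected action for every ranking direction. The existing proof works with an explicit formula for this score, which involves the density of a one-dimensional projection. It proves that this density is weakly differentiable, bounds its Fisher information and its supremum, and integrates the squared ratio of the density to its CDF. It then applies a matrix concentration theorem that rests on Lieb's concavity theorem. Failed epochs and the initial epoch require a second regret bound and a further inequality between the model constants.

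We prove the theorem without these steps. The main observation is that adding one array to every candidate adds that same array to the winner. Differentiating this identity gives
\[
 \text{score of the winner}=\E[\,\text{sum of the $K$ candidate scores}\mid\text{winner}\,].
\]
Hence selection inflates the second-moment bound on the score by at most a factor $K$. The same differentiation also supplies every Stein identity we need. For estimation, we apply the Golden--Thompson inequality followed by a tangent-line inequality, and we bound the expected error of the fit. One inequality then covers every round of the bandit problem. Golden--Thompson is the only result we import beyond standard real analysis and linear algebra.

\subsection{Related Work}

\noindent\textbf{Single-index bandits.} The greedy epoch scheme is due to \citet{kang2026}, who control the selected score by assuming a moment bound on projection densities. \citet{liu2026} derive such a bound from a joint score condition, and introduce the low-rank model and the algorithm studied here. The spectral estimator builds on \citet{minsker2018} and \citet{kang2022}. Three elementary steps below follow \citet{liu2026} and are proved again in full: the moment calculation for pairs, the rank count after thresholding, and the conversion of estimation error into regret over doubling epochs.

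\noindent\textbf{Scores of statistics.} It is classical that the score of a statistic is the conditional expectation of the full score; see \citet[Theorem~7]{pollard2011} for a statement and its history. \citet{zamir1998} applies the resulting data-processing inequality to location families to prove Stam's inequality. Our contribution is to apply this principle to greedy selection, viewed as a translation-equivariant statistic of the menu. We prove the case we need directly.

\noindent\textbf{Spectral estimation.} The influence function $\psi$ comes from \citet{catoni2012}. Our trace-exponential bound~\eqref{eq:mgf} is a special case of Lemma~3.1 of \citet{minsker2018}, whose proof uses Lieb's theorem as in \citet{tropp2012}. We instead peel off summands with Golden--Thompson, in the manner of \citet{ahlswede2002} and \citet{oliveira2010}, and return the mean to the exponent with Klein's inequality. Bounding a proximal estimator by the part of the noise that exceeds the threshold is in the spirit of \citet{oymak2016}. \citet[Appendix~C]{liu2026} use nonexpansiveness in a similar way to handle biased scores.

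\section{Preliminaries}

\subsection{Problem Setting}
\label{sec:model}

Actions are arrays in $\R^{d_1\times d_2\times q}$, identified with $\R^N$ under the entrywise inner product. Trailing modes of a higher-order tensor are merged into the third, and matrices have $q=1$. In round $t$, a menu $X_{t,1},\ldots,X_{t,K}$, $K\ge2$, is drawn iid from a known density $p$, independently of the past. The learner picks one candidate $X_t$ and receives
\[
 y_t=f(\inner{X_t}{\Theta_*})+\eta_t .
\]
The noise is a fresh draw from a fixed law that depends only on $X_t$, with mean zero and variance at most $\sigma^2$. The regret is
\[
 R_T=\sum_{t=1}^Tr_t,\qquad
 r_t=\max_{a\le K}f(\inner{X_{t,a}}{\Theta_*})-f(\inner{X_t}{\Theta_*}).
\]

\subsection{Low-Rank Structure}

A known orthogonal matrix $U\in\R^{q\times q}$ defines the transformed slices $Z^{[k]}_{ij}=\sum_aU_{ka}Z_{ija}$ of an array $Z$. We collect them in one block-diagonal matrix,
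\[
 \bd(Z)=\operatorname{diag}(Z^{[1]},\ldots,Z^{[q]})\in\R^{qd_1\times qd_2}.
\]
The map $\bd$ is linear and preserves inner products. We assume that the entries of $\Theta_*$ have absolute sum at most $B$, and that $\operatorname{rank}\Theta_*^{[k]}\le\rho_k$ for each $k$. Thus $\bd(\Theta_*)$ has rank at most $r_U=\sum_k\rho_k$. A matrix of rank at most $r$ is the case $q=1$, $U=[1]$, $r_U=r$. Write
\[
 d=\max(d_1,d_2),\qquad D=q(d_1+d_2).
\]

\subsection{Score Function and Assumptions}

Let $W^{1,1}$ denote the integrable functions with integrable weak first derivatives. The score of a density $p\in W^{1,1}(\R^N)$ is the function $S^p$, unique $p$-almost everywhere, with $\nabla p=-pS^p$.

\begin{assumption}[Candidate distribution]
\label{ass:p}
Under $p$, all entries lie in $(-A,A)$. Extended by zero, $p$ belongs to $W^{1,1}(\R^N)$, and $\E_p\inner{S^p(X)}u^2\le M\fro u^2$ for every array $u$.
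\end{assumption}

\begin{assumption}[Link]
\label{ass:f}
On $[-AB,AB]$, the function $f$ is nondecreasing and $L_f$-Lipschitz.
\end{assumption}

Every index $\inner X{\Theta_*}$ lies in $[-AB,AB]$, so we may extend $f$ by constants outside this interval. Let $\Sigma_X$ be the covariance matrix of $p$, and put $V=2L_f^2A^2B^2+\sigma^2$.

\section{Methods}

\subsection{Structured Estimation}

Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. The maps $\widetilde\psi_\nu$ and $\SVT_\tau$ keep the singular vectors of a matrix and send each singular value $s$ to $\psi(\nu s)/\nu$ and $(s-\tau)_+$, respectively. Fix $w>0$ and $\delta\in(0,1]$. Given arrays $Z_1,\ldots,Z_n$, set
\begin{equation}
 \Lambda=\log(2D/\delta)>1,\qquad
 \nu=\sqrt{\frac{2\Lambda}{nVw}},\qquad
 \tau=\sqrt{\frac{2Vw\Lambda}{n}},
 \label{eq:tuning}
\end{equation}
and define $\widehat\Theta$ by
\begin{equation}
 \bd(\widehat\Theta)=\SVT_\tau\Bigl(\frac1n\sum_{j=1}^n\widetilde\psi_\nu(\bd(Z_j))\Bigr).
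 \label{eq:fit}
\end{equation}
Both maps act block by block. So~\eqref{eq:fit} is the slice-wise estimator of \citet{liu2026}, with their penalty $\lambda=2\tau$.

\begin{theorem}[Expected estimation error]
\label{thm:est}
Let $Z_1,\ldots,Z_n$ be iid with mean $\Theta$, where $\operatorname{rank}\bd(\Theta)\le r_U$ and $r_U\ge1$. Suppose that $Y=\bd(Z_1)$ satisfies $\E YY^\top\preceq VwI$ and $\E Y^\top Y\preceq VwI$. Then
\[
 \E\fro{\widehat\Theta-\Theta}\le5\sqrt{r_UVw\Lambda/n}.
\]
\end{theorem}

\subsection{T-ESTOR and the Selected Score}

For an array $v$, let $p_v$ be the law of the candidate that maximizes $\inner v\cdot$ in a fresh menu. We use uniform selection when $v=0$, so $p_0=p$. For $v\ne0$, ties have probability zero and
\begin{equation}
 p_v(x)=Kp(x)F_v(\inner vx)^{K-1},
 \label{eq:density}
\end{equation}
where $F_v$ is the CDF of $\inner vX$ under $p$. For $\Theta_*\ne0$, define $\mu(v)=\E_{p_v}f'(\inner X{\Theta_*})$.

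\begin{lemma}[Selected score]
\label{lem:score}
Under Assumptions~\ref{ass:p} and~\ref{ass:f}, let $X$ be selected in direction $v$ from $X_1,\ldots,X_K$. Then $p_v\in W^{1,1}(\R^N)$, and $S=S^{p_v}(X)$ satisfies
\begin{equation}
 S=\E\Bigl[\sum_{a=1}^KS^p(X_a)\Bigm|X\Bigr].
 \label{eq:projection}
\end{equation}
Moreover, $\E S=0$ and $\E\inner Su^2\le KM\fro u^2$ for every $u$. If $\Theta_*\ne0$, then $\E[f(\inner X{\Theta_*})S]=\mu(v)\Theta_*$.
\end{lemma}

Two independent observations $(X,y)$ and $(X',y')$ made in direction $v$ give the paired statistic
\begin{equation}
 Z=\tfrac12(y-y')\bigl(S^{p_v}(X)-S^{p_v}(X')\bigr).
 \label{eq:pair}
\end{equation}

\begin{lemma}[Paired moments]
\label{lem:pair}
In the setting of Lemma~\ref{lem:score} with $\Theta_*\ne0$, we have $\E Z=\mu(v)\Theta_*$ and $\E\inner Zu^2\le VKM\fro u^2$ for every $u$. Consequently, $Z$ satisfies the moment conditions of Theorem~\ref{thm:est} whenever $w\ge KMd$.
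\end{lemma}

\noindent\textbf{The algorithm.} T-ESTOR starts from $\widehat\Theta_{-1}=0$ and runs epochs $i=0,1,\ldots$ of $2n_i$ rounds, where $n_i=2^i$. Throughout epoch $i$ it selects in direction $v_i=\widehat\Theta_{i-1}/\fro{\widehat\Theta_{i-1}}$, with $v_i=0$ if $\widehat\Theta_{i-1}=0$. When the epoch is complete, it forms $n_i$ statistics~\eqref{eq:pair} from consecutive disjoint pairs of the epoch's observations, using the exact score $S^{p_{v_i}}$. It then computes $\widehat\Theta_i$ by~\eqref{eq:fit}. \citet{liu2026} take $K\ge3$ and
\begin{equation}
 w=M\Bigl(2Kd+\frac{K(K-1)^2}{2(K-2)}\Bigr),\qquad \delta=(T+1)^{-2}.
 \label{eq:original}
\end{equation}

\begin{condition}[Selected-design signal]
\label{cond:signal}
If $\Theta_*\ne0$, then $\mu(v)\ge\mu_{\min}>0$ for $v=0$ and for every unit $v$.
\end{condition}

\subsection{Regret Analysis}

\begin{theorem}[Structured epoch regret]
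\label{thm:regret}
Suppose Assumptions~\ref{ass:p} and~\ref{ass:f} and Condition~\ref{cond:signal} hold, and $\Theta_*\ne0$. For any $w\ge KMd$ and $\delta\in(0,1]$, T-ESTOR satisfies
\begin{equation}
 \E R_T\le40\,\frac{L_f}{\mu_{\min}}\sqrt{K\op{\Sigma_X}Vw\,r_UT\log(2D/\delta)}.
 \label{eq:general}
\end{equation}
In particular, for $K\ge3$ and the tuning~\eqref{eq:original},
\begin{equation}
 \E R_T\le80\,\frac{L_fK}{\mu_{\min}}
 \sqrt{VM\op{\Sigma_X}\,r_U(d+K)\,T\log\bigl(2q(d_1+d_2)T\bigr)}.
 \label{eq:main}
\end{equation}
For every policy, $R_T\le2L_fABT$, and $R_T=0$ if $\Theta_*=0$.
\end{theorem}

The last two statements together form Theorem~3.3 of \citet{liu2026}, with universal constant $C=80$.

\medskip
\noindent\textbf{Proof idea.} Within an epoch the pairs are conditionally iid. Lemma~\ref{lem:pair} and Theorem~\ref{thm:est} bound the expected error of the fit used in round $t$ by a multiple of $t^{-1/2}$. The expected regret of a greedy round is at most a multiple of that error, and we sum over $t$. The details are in Appendix~\ref{app:regret}.

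\medskip
The choice $w=KMd$, $\delta=1$ in~\eqref{eq:general} gives a policy that does not depend on the horizon. For every $T$ it satisfies
\[
 \E R_T\le40\,\frac{L_fK}{\mu_{\min}}\sqrt{VM\op{\Sigma_X}\,d\,r_UT\log\bigl(2q(d_1+d_2)\bigr)}.
\]
Compared with~\eqref{eq:main}, this replaces $d+K$ by $d$, drops $\log T$, and allows $K=2$.

\section{Conclusion}

The regret bound for T-ESTOR follows from one symmetry of greedy selection and one expected-error bound for a thresholded mean. Neither needs any estimate on the law of a projection.

\paragraph{Limitations and future work.} We keep the assumptions of a known candidate law, exact selected scores and a positive signal. The lower bounds and the nonmonotone algorithm of \citet{liu2026} are separate results that we do not treat. The best dependence of the regret on $K$ is not settled here.

\begin{thebibliography}{99}

\bibitem[Ahlswede and Winter(2002)]{ahlswede2002}
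R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48(3):569--579, 2002.

\bibitem[Cai et~al.(2010)]{cai2010}
J.-F. Cai, E.~J. Cand\`es, and Z.~Shen. A singular value thresholding algorithm for matrix completion. \emph{SIAM J. Optim.}, 20(4):1956--1982, 2010.

\bibitem[Catoni(2012)]{catoni2012}
O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48(4):1148--1185, 2012.

\bibitem[Golden(1965)]{golden1965}
S.~Golden. Lower bounds for the Helmholtz function. \emph{Phys. Rev.}, 137:B1127--B1128, 1965.

\bibitem[Kang et~al.(2022)]{kang2022}
Y.~Kang, C.-J. Hsieh, and T.~C.~M. Lee. Efficient frameworks for generalized low-rank matrix bandit problems. In \emph{NeurIPS}, 2022.

\bibitem[Kang et~al.(2026)]{kang2026}
Y.~Kang, M.~Liu, B.~Yi, J.~Lyu, Z.~Zhang, D.~Zhou, and Y.~Li. Single index bandits: generalized linear contextual bandits with unknown reward functions. In \emph{ICLR}, 2026. arXiv:2506.12751.

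\bibitem[Liu et~al.(2026)]{liu2026}
Z.~Liu, Y.~Kang, and T.~C.~M. Lee. Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025, 2026.

\bibitem[Minsker(2018)]{minsker2018}
S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 46(6A):2871--2903, 2018. arXiv:1605.07129.

\bibitem[Oliveira(2010)]{oliveira2010}
R.~I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.}, 15:203--212, 2010.

\bibitem[Oymak and Hassibi(2016)]{oymak2016}
S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 16:965--1029, 2016.

\bibitem[Pollard(2011)]{pollard2011}
D.~Pollard. A note on insufficiency and the preservation of Fisher information. arXiv:1107.3797, 2011.

\bibitem[Thompson(1965)]{thompson1965}
C.~J. Thompson. Inequality with applications in statistical mechanics. \emph{J. Math. Phys.}, 6:1812--1813, 1965.

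\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem[Zamir(1998)]{zamir1998}
R.~Zamir. A proof of the Fisher information inequality via a data processing argument. \emph{IEEE Trans. Inform. Theory}, 44(3):1246--1250, 1998.

\end{thebibliography}

\appendix
\section*{Roadmap}
Appendix~\ref{app:score} proves Lemmas~\ref{lem:score} and~\ref{lem:pair}. Appendix~\ref{app:est} proves Theorem~\ref{thm:est} and is independent of Appendix~\ref{app:score}. Appendix~\ref{app:regret} combines them to prove Theorem~\ref{thm:regret}.

\section{Selected Scores and Stein Identities}
\label{app:score}

\subsection{Translating the Menu}

\noindent\textbf{Proof of Lemma~\ref{lem:score}.}
For a menu $\mathbf x=(x_1,\ldots,x_K)$, let $\sel(\mathbf x)$ be the first maximizer of $\inner v{x_a}$. We may take $X=\sel(X_1,\ldots,X_K)$. This is clear for $v\ne0$, and for $v=0$ it follows from exchangeability of the candidates. For every array $z$,
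\[
 \sel(x_1+z,\ldots,x_K+z)=\sel(\mathbf x)+z .
\]
Let $P=p^{\otimes K}$ be the density of the menu, and put $\bar S=\sum_aS^p(X_a)$. Fix an array $u$ and write $\mathbf u=(u,\ldots,u)$. For any bounded Lipschitz function $g$ that is almost surely differentiable at $X$, the identity above gives
\[
 \E\,g(X+\epsilon u)=\int g(\sel(\mathbf x))\,P(\mathbf x-\epsilon\mathbf u)\,d\mathbf x .
\]

Differentiate at $\epsilon=0$. On the left, use dominated convergence. On the right, $P\in W^{1,1}$, so $\epsilon^{-1}(P(\cdot-\epsilon\mathbf u)-P)$ converges in $L^1$ to $-\partial_{\mathbf u}P=P\sum_a\inner{S^p(x_a)}u$. The factor $g\circ\sel$ is bounded, so the limit passes through the integral. Since $u$ is arbitrary,
\begin{equation}
 \E\,\nabla g(X)=\E[g(X)\bar S]=\E\bigl[g(X)\,\E[\bar S\mid X]\bigr].
 \label{eq:stein}
\end{equation}
We apply this to three kinds of function.
\begin{itemize}
\item For smooth compactly supported $g$, \eqref{eq:stein} says that $p_v$ has the integrable weak gradient $-p_v(x)\,\E[\bar S\mid X=x]$. This proves $p_v\in W^{1,1}$ and~\eqref{eq:projection}.
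\item For $g=1$, it gives $\E S=\E\bar S=0$. The $K$ iid terms of $\bar S$ are therefore centered, and Jensen's inequality yields
\[
 \E\inner Su^2\le\E\inner{\bar S}u^2=K\,\E_p\inner{S^p}u^2\le KM\fro u^2 .
\]
\item For $g=f(\inner\cdot{\Theta_*})$, it gives $\E[f(\inner X{\Theta_*})S]=\mu(v)\Theta_*$. This $g$ is admissible because $\inner X{\Theta_*}$ has a density and $f$ is differentiable almost everywhere. \qed
\end{itemize}

\noindent\textbf{Remark.} \citet{liu2026} write the score supplied to the algorithm as $S^p(x)-(K-1)(F_v'/F_v)(\inner vx)\,v$. This is the same function $S^{p_v}$. Indeed, the factors in~\eqref{eq:density} are absolutely continuous on almost every line parallel to an axis, and the product rule gives that expression for $-\nabla p_v/p_v$. We never need to estimate it.

\subsection{Paired Moments}

\noindent\textbf{Proof of Lemma~\ref{lem:pair}.}
Let $S,S'$ be the two scores in~\eqref{eq:pair}. By independence, conditional centering of the noise and Lemma~\ref{lem:score},
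\[
 \E Z=\E[yS]-\E y\,\E S=\mu(v)\Theta_* .
\]
Since $\E[(y-y')^2\mid X,X']\le(2L_fAB)^2+2\sigma^2=2V$,
\[
 \E\inner Zu^2\le\tfrac V2\,\E\inner{S-S'}u^2=V\,\E\inner Su^2\le VKM\fro u^2 .
\]
For a unit vector $a\in\R^{d_1}$, each of the $d_2$ entries of $a^\top Z^{[k]}$ equals $\inner Zu$ for some unit array $u$. Hence $\E Z^{[k]}Z^{[k]\top}\preceq VKMd_2I$. In the same way, $\E Z^{[k]\top}Z^{[k]}\preceq VKMd_1I$. These are the diagonal blocks of the two block-diagonal moments in Theorem~\ref{thm:est}. \qed

\section{Structured Estimation Proofs}
\label{app:est}

We prove Theorem~\ref{thm:est}. Write
\[
 Y_j=\bd(Z_j),\qquad Y_*=\bd(\Theta),\qquad
 W=\frac1n\sum_{j=1}^n\widetilde\psi_\nu(Y_j)-Y_* ,
\]
so that $\bd(\widehat\Theta)=\SVT_\tau(Y_*+W)$.

\subsection{Thresholding}

Split $W=W_0+\SVT_\tau(W)$, where $\op{W_0}\le\tau$. By Weyl's inequality, at most $r_U$ singular values of $Y_*+W_0$ exceed $\tau$. Thus $\SVT_\tau(Y_*+W_0)-Y_*$ has rank at most $2r_U$. Thresholding moves a matrix by at most $\tau$ in operator norm, so this difference has operator norm at most $2\tau$.

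The map $\SVT_\tau$ is the proximal map of $\tau$ times the nuclear norm \citep[Theorem~2.1]{cai2010}, so it is $1$-Lipschitz in Frobenius norm. Replacing $W_0$ by $W$ therefore gives, for every sample,
\begin{equation}
 \fro{\widehat\Theta-\Theta}\le2\tau\sqrt{2r_U}+\fro{\SVT_\tau(W)}
 =4\sqrt{r_UVw\Lambda/n}+\fro{\SVT_\tau(W)}.
 \label{eq:svt}
\end{equation}

\subsection{The Noise Above the Threshold}

For real symmetric matrices $H$ and $G$,
\begin{equation}
 \tr\bigl(e^H(I+G)\bigr)\le\tr e^{H+G}\le\tr(e^He^G).
 \label{eq:trace}
\end{equation}
The right inequality is that of \citet{golden1965} and \citet{thompson1965}. The left one is Klein's tangent-line inequality. To prove it, let $a$ be a unit eigenvector of $H$ with eigenvalue $h$. Jensen's inequality gives $a^\top e^{H+G}a\ge e^{h+a^\top Ga}\ge e^h(1+a^\top Ga)$, and we sum over an orthonormal eigenbasis.

Let $\mathcal H(Y)=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$ be the $D\times D$ symmetric dilation. Its nonzero eigenvalues are plus and minus the nonzero singular values of $Y$. Put $Q_j=\nu\mathcal H(Y_j)$. Because $\psi$ is odd,
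\[
 n\nu\,\mathcal H(W)=\sum_{j=1}^n\bigl(\psi(Q_j)-\E Q_j\bigr).
\]
The moment conditions give $\E Q_j^2/2\preceq(\nu^2Vw/2)I=(\Lambda/n)I$. Also $e^{\psi(x)}\le1+x+x^2/2$ for all real $x$. This is an equality for $x\ge0$, and for $x<0$ it follows from $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4$.

For a fixed symmetric $H$, use the right and then the left inequality in~\eqref{eq:trace}:
\[
 \E\tr e^{H+\psi(Q_j)}
 \le\tr\bigl(e^H\,\E e^{\psi(Q_j)}\bigr)
 \le\tr\bigl(e^H(I+\E Q_j+\tfrac\Lambda nI)\bigr)
 \le e^{\Lambda/n}\tr e^{H+\E Q_j}.
\]
Apply this for $j=n,\ldots,1$, conditionally on $Q_1,\ldots,Q_{j-1}$, with $H=\sum_{k<j}(\psi(Q_k)-\E Q_k)-\E Q_j$. The result is
\begin{equation}
 \E\tr e^{n\nu\mathcal H(W)}\le De^{\Lambda}.
 \label{eq:mgf}
\end{equation}

Let $s_\ell$ be the singular values of $W$. Since $n\nu\tau=2\Lambda$ and $x_+^2\le e^x$,
\[
 (n\nu)^2\,\E\fro{\SVT_\tau(W)}^2
 =\E\sum_\ell(n\nu s_\ell-2\Lambda)_+^2
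 \le e^{-2\Lambda}\,\E\tr e^{n\nu\mathcal H(W)}
 \le De^{-\Lambda}\le1 .
\]
Hence $\E\fro{\SVT_\tau(W)}\le1/(n\nu)=\sqrt{Vw/(2n\Lambda)}\le\sqrt{r_UVw\Lambda/n}$. Taking expectations in~\eqref{eq:svt} proves Theorem~\ref{thm:est}. \qed

\section{Regret Proofs}
\label{app:regret}

We prove Theorem~\ref{thm:regret}. Every index lies in $[-AB,AB]$, so $r_t\le2L_fAB$ for any policy. If $\Theta_*=0$, then $r_t=0$. Now let $\Theta_*\ne0$, so that $r_U\ge1$. For a round $t$ in epoch $i$, write
\[
 E_t=\widehat\Theta_{i-1}-\mu(v_{i-1})\Theta_*,\qquad v_{-1}=0 .
\]

\noindent\textbf{Expected error.} We claim that every round satisfies
\begin{equation}
 \E\fro{E_t}\le5\sqrt{8r_UVw\Lambda/t}.
 \label{eq:error}
\end{equation}
Suppose $i\ge1$. Given the history at the start of epoch $i-1$, the direction $v_{i-1}$ is fixed and that epoch's $n_{i-1}$ paired statistics are iid. Lemma~\ref{lem:pair} and Theorem~\ref{thm:est} then give~\eqref{eq:error}, because $t\le2^{i+2}-2<8n_{i-1}$. If $i=0$, then $t\le2$ and $\fro{E_t}=\mu(0)\fro{\Theta_*}$. This is at most $\sqrt{VKM}\le\sqrt{Vw}$, by Lemma~\ref{lem:pair} with $v=0$ and $u=\Theta_*/\fro{\Theta_*}$.

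\medskip
\noindent\textbf{From error to regret.} Let $X_t^*$ maximize $\inner\cdot{\Theta_*}$ over the menu, and put $m=\E_pX$. The played action maximizes $\inner\cdot{\widehat\Theta_{i-1}}$, also when that fit is zero. By Assumption~\ref{ass:f} and Condition~\ref{cond:signal},
\[
 \frac{\mu_{\min}}{L_f}\,r_t
 \le\mu(v_{i-1})\inner{X_t^*-X_t}{\Theta_*}
 \le\inner{X_t-X_t^*}{E_t}
 \le\Bigl(2\sum_{a=1}^K\inner{X_{t,a}-m}{E_t}^2\Bigr)^{1/2}.
\]
The menu is independent of $E_t$. Conditional Jensen's inequality therefore gives
\[
 \E r_t\le\frac{L_f}{\mu_{\min}}\sqrt{2K\op{\Sigma_X}}\;\E\fro{E_t}.
\]

\noindent\textbf{Summation and constants.} Insert~\eqref{eq:error} and use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. This proves~\eqref{eq:general}, since $\sqrt2\cdot5\sqrt8\cdot2=40$. For $K\ge3$, the tuning~\eqref{eq:original} satisfies $KMd\le w\le2KM(d+K)$. Since $D\ge2$, it also satisfies $\Lambda=\log(2D(T+1)^2)\le2\log(2DT)$. Substituting these bounds in~\eqref{eq:general} proves~\eqref{eq:main}. \qed

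\end{document}
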